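\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\endpf{\hfill$\square$\medskip}
\def\dv{\mathrm{div}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cP{\mathcal{P}_{ad}}

\begin{document}

\title{\bf Unconstrained optimal control of quasi-linear parabolic equations: a critical exponent for the linear approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For small data, the quadratic tracking problem for a quasi-linear heat equation is approximated by a linear-quadratic problem, provided that the controls are confined to a small ball of $L^p$. This paper asks whether the ball can be removed. Let the dimension be $n\geq3$, let the conductivity be comparable to $(1+|y|)^{\sigma-1}$ with $\sigma\geq1$, and put $m_*=(n\sigma+2)/(n-2)$. First, if the reaction grows at most like $|y|^{m_*}$, then for small data the unconstrained problem has a unique optimal pair, and the approximation is of second order. Next, suppose that the conductivity is scalar, and that the conductivity and the heat source are asymptotic to positive multiples of $|y|^{\sigma-1}$ and $|y|^{m-1}y$, where $\max\{2,m_*\}<m<\sigma(n+2)/(n-2)$. We prove that every trajectory is then an $L^2$-limit of trajectories whose controls tend to zero in $L^2$. Consequently, there are arbitrarily small smooth data for which no optimal pair exists and the approximation fails at leading order. Hence $m_*$ is sharp whenever $\sigma>1$ and $m_*\geq2$. With constant conductivity and small bounded data, no pure power $m>2$ causes such a failure.
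\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, linear approximation, global optimality, critical exponent, threshold solution

\medskip

\noindent{\bf AMS subject classifications}. 35K59, 49J20, 49K20, 35B33, 93C20.

\section{Introduction}

A heating device that works near a rest state is usually designed on a linear model, on the grounds that a small task calls for a small control. A quadratic cost, however, only makes the control small in the mean square. Such a control may still be intense in a tiny region, and may excite there the nonlinear behavior that the linear model ignores. One would like to know whether an optimizer can profit from doing so.

Let $T>0$, $n\geq3$ and $p>n+2$. Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary $\Gamma$, and let $\omega\subset\Omega$ be nonempty and open. Write $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. The temperature $y$ is governed by
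\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t-\sum\limits_{i,j=1}^n(a^{ij}(y)y_{x_i})_{x_j}+f(y)=\chi_\omega u&\mbox{in }Q,\\[2mm]
y=0\ \mbox{ on }\Sigma,\qquad y(\cdot,0)=y_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
where $y_0\in W^{2,p}(\Omega)\cap H^1_0(\Omega)$. Throughout, $a^{ij},f\in C^2(\mathbb R)$, the matrix $\cA=(a^{ij})$ is symmetric, and for some $a_0>0$,
$$
{\bf (H)}\qquad \cA(s)\geq a_0I\ \ (s\in\mathbb R),\qquad \cA(0)=I,\qquad f(0)=f'(0)=0.
$$
Given $\alpha,\beta>0$ and a target $y_d\in L^p(Q)$, set
$$
J(u,y)=\frac\alpha2|y-y_d|^2_{L^2(Q)}+\frac\beta2|u|^2_{L^2(Q_\omega)},\qquad
\delta=|y_0|_{W^{2,p}(\Omega)}+|y_d|_{L^p(Q)}.
$$
The associated linear-quadratic (LQ) problem is to minimize $J(v,w)$ over $v\in L^2(Q_\omega)$, where $w_t-\Delta w=\chi_\omega v$ with the initial and boundary conditions of (\ref{state}). We denote its unique optimal pair by $(\overline v,\overline w)$.

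Liu, Wang and Zhang \cite{LWZ} compared the nonlinear and linear problems when the controls range over
$$
\mathcal U_{ad}=\big\{u\in L^p(Q_\omega)\ \big|\ |u|_{L^p(Q_\omega)}\leq\rho_1\big\},
$$
with $\rho_1$ small. They showed that the optimal pairs differ by $O(\delta^{1+\theta})$ for some $\theta>0$, and by $O(\delta^2)$ if the optimal controls are interior points. The ball $\mathcal U_{ad}$ is introduced there to make (\ref{state}) solvable, and the cost does not control its norm. To remove it, let $\cP$ be the set of all \emph{admissible pairs} $(u,y)\in L^p(Q_\omega)\times W^{2,1}_p(Q)$ satisfying (\ref{state}), with no restriction on their size, and consider
$$
{\bf (P)}\qquad \inf_{(u,y)\in\cP}J(u,y).
$$
Every admissible state is bounded, so blow-up is not allowed.

First, we record the natural candidate for a solution to {\bf (P)}. The following is a variant of \cite[Theorem 1.2]{LWZ}, and its short proof is given in the Appendix. Unless otherwise stated, $C$ and $c$ denote positive constants that are independent of the data and of the pair under consideration.

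\begin{proposition}\label{prop}
If $\delta$ is sufficiently small, there exist $(\overline u,\overline y)\in\cP$ and $\eta\in W^{2,1}_p(Q)$ such that $\overline u=\beta^{-1}\eta$ in $Q_\omega$,
\begin{equation}\label{adj}
\eta_t+\sum_{i,j=1}^na^{ij}(\overline y)\eta_{x_ix_j}-f'(\overline y)\eta=\alpha(\overline y-y_d)\ \mbox{ in }Q,\qquad \eta|_\Sigma=0,\qquad\eta(\cdot,T)=0,
\end{equation}
and
\begin{equation}\label{second}
|\overline y|_{W^{2,1}_p(Q)}+|\eta|_{W^{2,1}_p(Q)}\leq C\delta,\qquad
|\overline u-\overline v|_{L^p(Q_\omega)}+|\overline y-\overline w|_{W^{2,1}_p(Q)}\leq C\delta^2.
\end{equation}
\end{proposition}

The purpose of this paper is to decide when this pair solves {\bf (P)}. The later work \cite{LWZ2} adds terminal state constraints to \cite{LWZ}, but keeps the ball. Linear approximation in controllability is studied in \cite{KLZ}, and we refer to \cite{CC} for the general theory of quasi-linear parabolic control problems. Without control constraints, optimal controls are known to exist for semi-linear equations with $f'$ bounded from below \cite{CW}, and for explosive semi-linear equations under conditions linking the nonlinearity to the cost \cite{AQ,Lions}. For semi-linear elliptic equations, it is shown in \cite{ADH} that a small adjoint state certifies global optimality, an idea that we use below. In \cite{DL} it is observed, for problems controlled by the initial datum, that explosive dynamics can make a control cheaper. To our knowledge, the validity of the LQ approximation for {\bf (P)} has not been studied, and the phenomenon in Theorem \ref{th2} below is new.

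For $\sigma\geq1$, put
$$
m_*=\frac{n\sigma+2}{n-2},
$$
and consider the following growth condition, in which no sign is imposed on $f$:
$$
{\bf (G_1)}\qquad c(1+|s|)^{\sigma-1}I\leq\cA(s)\leq C(1+|s|)^{\sigma-1}I,\qquad|f(s)|\leq C(1+|s|)^{m_*}\qquad(s\in\mathbb R).
$$
The first result shows that the ball is then superfluous.

\begin{theorem}\label{th1}
Assume {\bf (H)} and ${\bf (G_1)}$. If $\delta$ is sufficiently small, then
\begin{equation}\label{growth}
J(u,y)\geq J(\overline u,\overline y)+\frac\alpha4|y-\overline y|^2_{L^2(Q)}+\frac\beta4|u-\overline u|^2_{L^2(Q_\omega)},\qquad\forall\,(u,y)\in\cP.
\end{equation}
In particular, $(\overline u,\overline y)$ is the unique optimal pair of {\bf (P)}, and it differs from the LQ optimal pair by $O(\delta^2)$.
\end{theorem}

\begin{remark}
For any coefficients satisfying {\bf (H)}, the states generated by $\mathcal U_{ad}$ are uniformly bounded. Truncating $\cA$ and $f$ outside their range, we obtain ${\bf (G_1)}$ with $\sigma=1$. Hence, for small $\delta$, the pair $(\overline u,\overline y)$ is always the unique optimal pair of the constrained problem in \cite{LWZ}, and the constraint is inactive at $\overline u$.
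\end{remark}

Just above $m_*$, this inactive constraint becomes indispensable. Assume that
$$
{\bf (G_2)}\qquad
\left\{\begin{array}{l}
\cA(s)=a(s)I,\qquad\sigma>1,\qquad\max\{2,m_*\}<m<\sigma\dfrac{n+2}{n-2},\\[3mm]
\displaystyle\lim_{|s|\to\infty}\frac{a(s)}{|s|^{\sigma-1}}=a_\infty\in(0,\infty),\qquad
\lim_{|s|\to\infty}\frac{-f(s)}{|s|^{m-1}s}=f_\infty\in(0,\infty).
\end{array}\right.
$$
The main result of this paper states that, in the $L^2$ topology, the state then becomes independent of the control. No smallness is required.

\begin{theorem}\label{th2}
Assume {\bf (H)} and ${\bf (G_2)}$. For any $(u,y)\in\cP$ and any $v\in L^2(Q_\omega)$, there are $(u_k,y_k)\in\cP$ such that
$$
u_k\to v\ \mbox{ in }L^2(Q_\omega),\qquad y_k\to y\ \mbox{ in }L^2(Q),\qquad y_k(\cdot,T)\to y(\cdot,T)\ \mbox{ in }C(\overline\Omega).
$$
\end{theorem}

The choice $v=0$ shows that every trajectory can be followed approximately at an arbitrarily small cost.

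\begin{corollary}\label{cor}
Assume {\bf (H)} and ${\bf (G_2)}$.

\noindent$(1)$ For all data, $\inf_{\cP}J=\inf_{\cP}\frac\alpha2|y-y_d|^2_{L^2(Q)}$, whatever the value of $\beta$. No admissible pair with $u\neq0$ is a local minimizer of $J$ in $L^2(Q_\omega)\times L^2(Q)$.

\noindent$(2)$ Let $y_0=0$ and $y_d=\varepsilon\varphi$, where $\varphi\in C_0^\infty(Q_\omega)\setminus\{0\}$ and $\varepsilon>0$. Then the infimum in {\bf (P)} is zero and is not attained. There are $c_1,c_2>0$, independent of $\varepsilon$, such that every minimizing sequence satisfies
$$
|u_k-\overline v|_{L^2(Q_\omega)}\to c_1\varepsilon,\qquad|y_k-\overline w|_{L^2(Q)}\to c_2\varepsilon.
$$
\end{corollary}

Notice that $m_*<\sigma(n+2)/(n-2)$ exactly when $\sigma>1$. Hence the exponent in ${\bf (G_1)}$ cannot be increased if $\sigma>1$ and $m_*\geq2$, as $a(s)=(1+s^2)^{(\sigma-1)/2}$ and $f(s)=-|s|^{m-1}s$ show. This covers all $\sigma>1$ when $3\leq n\leq6$, and all $n\geq3$ when $\sigma\geq2$.

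Finally, a power source alone does not cause the failure, however large its exponent is.

\begin{theorem}\label{th3}
Let $\cA=I$ and $f(s)=-|s|^{m-1}s$ with any $m>2$. If $\delta_\infty=|y_0|_{W^{2,\infty}(\Omega)}+|y_d|_{L^\infty(Q)}$ is sufficiently small, then $(\ref{growth})$ holds.
\end{theorem}

\begin{remark}
As an example, take $n=3$ and
$$
y_t-\dv\big((1+y^2)\nabla y\big)-y^{13}=\chi_\omega u.
$$
Here $\sigma=3$ and $m_*=11$, and ${\bf (G_2)}$ requires $11<m<15$. Thus the LQ approximation fails for the data in Corollary $\ref{cor}\,(2)$, for every $\varepsilon>0$. For the same data with $\varepsilon$ small, it holds to second order if $y^{13}$ is deleted, if $y^{13}$ is replaced by $y^{11}$, or if $1+y^2$ is replaced by $1$. We do not know what happens for pure powers when $\sigma>1$ and either $m\geq\sigma(n+2)/(n-2)$ or $m_*<m\leq2$.
\end{remark}

\begin{remark}
The exponent $m_*$ has the following meaning. At temperature $M$, diffusion and reaction balance on the length scale $M^{-(m-\sigma)/2}$ and the time scale $M^{1-m}$. Igniting a spot of this size costs about $M^{m+1-n(m-\sigma)/2}$, which tends to zero as $M\to\infty$ exactly when $m>m_*$. Below the Sobolev exponent, we tune the ignited spot so that it releases a prescribed amount of heat and then dies out. This mechanism is suggested by the self-similar solutions issuing from zero, found in \cite{HW} for $\sigma=1$ and discussed in \cite[Chapter IV]{SGKM} for $\sigma>1$, although we do not use those solutions.
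\end{remark}

The paper is arranged as follows. Section \ref{s2} proves Theorem \ref{th1}. Section \ref{s3} constructs the cheap heat pulses just described, and Section \ref{s4} assembles them to prove Theorem \ref{th2} and Corollary \ref{cor}. Section \ref{s5} proves Theorem \ref{th3}. The Appendix contains the proof of Proposition \ref{prop} and two linear estimates.

\section{Proof of Theorem \ref{th1}}\label{s2}

\noindent{\bf Proof of Theorem \ref{th1}.} In this section $m=m_*$, so that
\begin{equation}\label{crit}
n(m-\sigma)/2=m+1.
\end{equation}
Let $(u,y)\in\cP$, and put $Y=y-\overline y$, $U=u-\overline u$ and $\gamma=|U|_{L^2(Q_\omega)}$. By (\ref{second}), we may assume that $|\overline y|+|\nabla\overline y|\leq C\delta\leq1$. The proof has three steps.

\smallskip

{\bf Step 1.} We expand the cost. Let $A^{ij}(s)=\int_0^sa^{ij}(r)dr$ and
$$
R^{ij}=A^{ij}(y)-A^{ij}(\overline y)-a^{ij}(\overline y)Y,\qquad R=f(y)-f(\overline y)-f'(\overline y)Y.
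$$
Then
$$
Y_t-\sum_{i,j}\big(A^{ij}(y)-A^{ij}(\overline y)\big)_{x_ix_j}+f(y)-f(\overline y)=\chi_\omega U .
$$
Multiply this equation by $\eta$ and integrate by parts. Since $\eta$ and $A^{ij}(y)-A^{ij}(\overline y)$ vanish on $\Sigma$, (\ref{adj}) gives
$$
\alpha\int_Q(\overline y-y_d)Y\,dxdt+\beta\int_{Q_\omega}\overline uU\,dxdt=\int_Q\Big(R\eta-\sum_{i,j}R^{ij}\eta_{x_ix_j}\Big)dxdt=:\mathcal R.
$$
Therefore
\begin{equation}\label{expand}
J(u,y)-J(\overline u,\overline y)=\frac\alpha2|Y|^2_{L^2(Q)}+\frac\beta2\gamma^2+\mathcal R.
\end{equation}
This identity does not use ${\bf (G_1)}$.

\smallskip

{\bf Step 2.} We show that there is $\gamma_0>0$, independent of small $\delta$, such that $|\mathcal R|\leq C\delta\gamma^2$ whenever $\gamma\leq\gamma_0$. Write
$$
Y_t-\dv(\cA(y)\nabla Y)=\dv\big((\cA(y)-\cA(\overline y))\nabla\overline y\big)-f(y)+f(\overline y)+\chi_\omega U.
$$
Using the mean value theorem where $|Y|\leq1$ and ${\bf (G_1)}$ elsewhere, we have
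$$
|\cA(y)-\cA(\overline y)|\leq C|Y|(1+|Y|)^{\sigma-1},\qquad|f(y)-f(\overline y)|\leq C(|Y|+|Y|^m).
$$
Test the equation with $|Y|^{k-2}Y$, where $k\in\{2,m+1\}$. By Young's inequality, the term containing $\nabla\overline y$ is bounded by half of the dissipation plus $C\delta^2\int_\Omega(|Y|^k+|Y|^{k+\sigma-1})dx$. For small $\delta$, the latter is absorbed by the Poincar\'e inequality. Thus
\begin{equation}\label{Lk}
\begin{aligned}
&\frac d{dt}\int_\Omega|Y|^kdx+c\int_\Omega\Big(\big|\nabla|Y|^{\frac k2}\big|^2+\big|\nabla|Y|^{\frac{k+\sigma-1}2}\big|^2\Big)dx\\
&\qquad\leq C\int_\Omega\big(|Y|^k+|Y|^{k+m-1}+\chi_\omega|U||Y|^{k-1}\big)dx.
\end{aligned}
\end{equation}
By (\ref{crit}) and the H\"older and Sobolev inequalities,
\begin{equation}\label{sob}
\int_\Omega|Y|^{k+m-1}dx\leq C\Big(\int_\Omega|Y|^{m+1}dx\Big)^{\frac2n}\int_\Omega\big|\nabla|Y|^{\frac{k+\sigma-1}2}\big|^2dx.
\end{equation}

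First take $k=m+1$, and set
$$
X(t)=\sup_{s\leq t}\int_\Omega|Y(x,s)|^{m+1}dx+\int_0^t\!\!\int_\Omega\big|\nabla|Y|^{\frac{m+\sigma}2}\big|^2dxds.
$$
By (\ref{sob}), $\int_0^t\int_\Omega|Y|^{2m}dxds\leq CX(t)^{1+2/n}$. Hence (\ref{Lk}) and Gronwall's inequality give
$$
X\leq CX^{1+\frac2n}+C\gamma X^{\frac{n+2}{2n}},\qquad\mbox{and so}\qquad X\leq CX^{1+\frac2n}+C\gamma^{\frac{2n}{n-2}}.
$$
The function $X$ is continuous and $X(0)=0$. It follows that $X(T)\leq C\gamma^{2n/(n-2)}\leq C\gamma^2$ if $\gamma\leq\gamma_0$ and $\gamma_0$ is small.

Next take $k=2$. After decreasing $\gamma_0$, the term (\ref{sob}) is absorbed in (\ref{Lk}). So $Y$ is bounded by $C\gamma$ in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$, and hence in $L^{2(n+2)/n}(Q)$. With $\mu=2mn/(n+2)$, the two estimates yield
$$
\big|Y^2+|Y|^\mu\big|_{L^{(n+2)/n}(Q)}\leq C\gamma^2+CX(T)\leq C\gamma^2.
$$
Since $\mu\geq\max\{2,m,\sigma\}$, we have $|R|+|R^{ij}|\leq C(Y^2+|Y|^\mu)$. Also, $\eta$ and $D^2\eta$ are bounded by $C\delta$ in $L^{(n+2)/2}(Q)$. H\"older's inequality now gives $|\mathcal R|\leq C\delta\gamma^2$.

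\smallskip

{\bf Step 3.} If $\gamma\leq\gamma_0$, then (\ref{growth}) follows from Steps 1 and 2 for small $\delta$. If $\gamma>\gamma_0$, we use only that $\overline u$, $\overline y$ and $y_d$ are $O(\delta)$ in $L^2$, which gives
$$
J(u,y)-J(\overline u,\overline y)\geq\frac\alpha3|Y|^2_{L^2(Q)}+\frac\beta3\gamma^2-C\delta^2.
$$
This implies (\ref{growth}) as soon as $C\delta^2\leq\beta\gamma_0^2/12$. \endpf

\section{Construction of heat pulses}\label{s3}

In this section and the next, ${\bf (G_2)}$ is assumed, and
$$
\Phi(s)=\int_0^sa(r)dr,\qquad\cN(y)=y_t-\Delta\Phi(y)+f(y).
$$
Let $B_r$ be the ball of radius $r$ centered at the origin, and put $\mathcal C_\rho=B_\rho\times(-\rho^2,0)$. Fix a radially nonincreasing function $\psi\in C_0^\infty(B_1)$ with $0\leq\psi\leq1$ and $\psi=1$ on $B_{1/2}$.

The following proposition deposits an amount $h$ of heat on top of a constant temperature $b$. For $h\approx\rho^n$, doing so by direct heating in $\mathcal C_\rho$ would cost about $\rho^{n-2}$.

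\begin{proposition}\label{pulse}
Let $L\geq1$, $0<\nu<1/m$ and $\theta=2(m-2)/(m-1)$. There are $\rho_*,C>0$ with the following property. For $0<\rho<\rho_*$, $|b|\leq L$ and $|h|\leq L\rho^n$, there exists $P\in W^{2,1}_p(\mathcal C_\rho)$, vanishing near $|x|=\rho$ and near $t=-\rho^2$, such that
\begin{align}
&|\cN(b+P)|^2_{L^2(\mathcal C_\rho)}\leq C\rho^{n+2},&&|P|^2_{L^2(\mathcal C_\rho)}\leq C\rho^{n+\theta},\label{P1}\\
&|P(\cdot,0)|_{L^\infty(B_\rho)}\leq C\rho^{-\nu},&&\Big|\int_{B_\rho}P(x,0)dx-h\Big|\leq C\rho^{n+1}.\label{P2}
\end{align}
\end{proposition}

Constants in this section may depend on $L$ and $\nu$, but not on $b$, $h$ or $\rho$. Choose $z_L\geq1$ such that $f(b+z)<0$ for $|b|\leq L$ and $z\geq z_L$. Take a smooth function $\vartheta:\mathbb R\to[0,1]$ that vanishes for $z\leq z_L$ and equals $1$ for $z\geq z_L+1$. Put
$$
\Phi_b(z)=\Phi(b+z)-\Phi(b),\qquad g_b(z)=-\vartheta(z)f(b+z).
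$$
For $z\geq0$,
\begin{equation}\label{gb}
\begin{aligned}
&c(1+z)^{\sigma-1}\leq\Phi_b'(z)\leq C(1+z)^{\sigma-1},\qquad|g_b(z)+f(b+z)|\leq C,\\
&\max\{0,cz^m-C\}\leq g_b(z)\leq Cz^m.
\end{aligned}
\end{equation}
We use the uncontrolled problem
\begin{equation}\label{rad}
z_t=\Delta\Phi_b(z)+g_b(z)\ \mbox{ in }B_1,\qquad\nabla z\cdot x=0\ \mbox{ on }\partial B_1,
\end{equation}
with nonnegative, radially nonincreasing initial values in $C^3_0(B_1)$. By the classical theory \cite{LSU}, it has a unique maximal classical solution. This solution continues as long as it is bounded, and depends continuously on the initial value on compact subintervals of its existence interval. By the maximum principle, it remains nonnegative and radially nonincreasing. Since $g_b\geq0$, its mass $\int_{B_1}z\,dx$ is nondecreasing.

We also need two known results on degenerate equations.

\smallskip

\noindent{\bf (A)} (Porzio and Vespri \cite{PV}) Let $\sigma>1$. Bounded nonnegative weak solutions to $Z_t-\dv(d(x,t)Z^{\sigma-1}\nabla Z)=G$, where $0<c\leq d\leq C$ and $G$ is bounded, satisfy interior H\"older estimates. These depend only on $n$, $\sigma$, $c$, $C$, the bounds for $Z$ and $G$, and the distance to the parabolic boundary.

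\smallskip

\noindent{\bf (B)} (Souplet \cite{S}) If $1<\sigma<m<\sigma(n+2)/(n-2)$, then $Z_t-\Delta Z^\sigma=Z^m$ has no nontrivial, bounded, nonnegative, continuous, radial weak solution in $\mathbb R^n\times\mathbb R$.

\smallskip

They imply a universal bound by the doubling argument of \cite{PQS}; see \cite{AS} for the pure power equation. We give the proof, because uniformity in $b$ is needed.

\begin{lemma}\label{univ}
If $0<\tau\leq1$ and a solution to $(\ref{rad})$ as above exists on $[0,2\tau)$, then $z(x,t)\leq Ct^{-1/(m-1)}$ for $0<t\leq\tau$, where $C$ is independent of $z$, $\tau$ and $b$.
\end{lemma}

\noindent{\bf Proof.} Otherwise there are $b_k$, $z_k$ and $t_k\leq\tau_k\leq1$ such that $\mu_k(t)=(1+z_k(0,t))^{m-1}$ satisfies $\mu_k(t_k)>2k/t_k$. Start from $s=t_k$. If there is $s'$ with $|s'-s|\leq k/\mu_k(s)$ and $\mu_k(s')>2\mu_k(s)$, replace $s$ by $s'$ and repeat. All the intervals involved lie within distance $2k/\mu_k(t_k)<t_k$ of $t_k$, where $\mu_k$ is bounded. So the process stops at some $s_k$ with
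$$
\mu_k(s_k)\geq2k,\qquad\mu_k(t)\leq2\mu_k(s_k)\quad\mbox{for }|t-s_k|\leq k/\mu_k(s_k).
$$
Put $M_k=1+z_k(0,s_k)$, which tends to infinity, and
$$
Z_k(x,t)=M_k^{-1}\Big(1+z_k\big(M_k^{-(m-\sigma)/2}x,\ s_k+M_k^{1-m}t\big)\Big),\qquad|x|<M_k^{(m-\sigma)/2},\quad|t|<k.
$$
Then $M_k^{-1}\leq Z_k\leq2$, $Z_k(0,0)=1$, and $\partial_tZ_k=\Delta\Psi_k(Z_k)+G_k(Z_k)$, where
$$
\Psi_k(s)=M_k^{-\sigma}\Phi_{b_k}(M_ks-1),\qquad G_k(s)=M_k^{-m}g_{b_k}(M_ks-1).
$$
On $[M_k^{-1},2]$, (\ref{gb}) gives $cs^{\sigma-1}\leq\Psi_k'(s)\leq Cs^{\sigma-1}$. Moreover, by ${\bf (G_2)}$, the differences $\Psi_k(s)-a_\infty s^\sigma/\sigma$ and $G_k(s)-f_\infty s^m$ tend to zero uniformly there.

By {\bf (A)}, a subsequence of $Z_k$ converges locally uniformly in $\mathbb R^n\times\mathbb R$ to a bounded nonnegative radial function $Z$ with $Z(0,0)=1$. Testing with $\Psi_k(Z_k)$ times the square of a cut-off function bounds $\nabla\Psi_k(Z_k)$ in $L^2_{loc}$. Hence $Z$ is a weak solution to $Z_t=(a_\infty/\sigma)\Delta Z^\sigma+f_\infty Z^m$. After a dilation of $x$ and $t$, this contradicts {\bf (B)}. \endpf

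\noindent{\bf Proof of Proposition \ref{pulse}.} If $h=0$, take $P=0$. The functions $a(-s)$ and $-f(-s)$ also satisfy ${\bf (G_2)}$, so we may assume that $h>0$. Set $\tau=\rho^{2+2\nu/n}$. The proof has four steps.

\smallskip

{\bf Step 1.} We find a cheap initial value that blows up before time $\tau$. Let $0<r<\rho/4$ and $M=K_0r^{-2/(m-\sigma)}$, where $K_0\geq1$. For $\lambda\in[0,1]$, let $z_\lambda$ solve (\ref{rad}) with
$$
\Phi_b(z_\lambda(x,0))=\lambda\Phi_b(M)\psi(x/r),
$$
and let $T_\lambda$ be its maximal existence time.

Following Kaplan \cite{K}, let $e$ be the first Dirichlet eigenfunction of $-\Delta$ in $B_{r/2}$, normalized by $\int e\,dx=1$, and put $X(t)=\int_{B_{r/2}}z_1e\,dx$. Then $X(0)=M$. By Green's formula, (\ref{gb}), and the Young and Jensen inequalities,
$$
X'\geq\int_{B_{r/2}}\big(g_b(z_1)-Cr^{-2}\Phi_b(z_1)\big)e\,dx\geq cX^m-Cr^{-\frac{2m}{m-\sigma}}=cX^m-CK_0^{-m}M^m.
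$$
Fix $K_0$ so large that $CK_0^{-m}\leq c/2$. Then $X'\geq cX^m/2$, and hence $T_1\leq CM^{1-m}$.

The condition $m>m_*$ is equivalent to $n>2(m+1)/(m-\sigma)$. Therefore $M^{m+1}r^n\to0$ as $r\to0$, and we can fix $r$ so small that
\begin{equation}\label{seed}
T_1\leq\tau,\qquad t_0:=M^{1-m}\leq\tau,\qquad M^{m+1}r^n\leq\rho^{n+2}.
\end{equation}

{\bf Step 2.} We adjust the heat released by a threshold argument, in the spirit of \cite{NST}. The set
$$
\mathcal S=\Big\{\lambda\in[0,1]\ \Big|\ T_\lambda>2\tau,\ \ \int_{B_1}z_\lambda(x,\tau)dx<h\Big\}
$$
is relatively open, contains $0$ and does not contain $1$. Let $\lambda\in\mathcal S$. By Lemma \ref{univ} and the monotonicity of the mass,
\begin{equation}\label{b1}
z_\lambda(x,t)\leq Ct^{-1/(m-1)},\qquad\int_{B_1}z_\lambda(x,t)dx\leq h,\qquad0<t\leq\tau.
\end{equation}
In particular, $g_b(z_\lambda)/z_\lambda\leq C/\tau$ on $(\tau/2,\tau)$. Lemma \ref{lin}\,(2) in the Appendix, applied on this interval, gives
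\begin{equation}\label{b2}
|z_\lambda(\cdot,\tau)|_{L^\infty(B_1)}\leq C\tau^{-n/2}h\leq C\rho^{-\nu}.
\end{equation}
Since $\rho^{-\nu(m-1)}\tau\to0$ as $\rho\to0$, comparison with the equation $z'=Cz^m$ shows that $z_\lambda$ exists and is bounded by $C\rho^{-\nu}$ on $[\tau,3\tau]$. The same comparison gives $z_\lambda\leq2M$ on $[0,ct_0]$.

Thus the solutions $z_\lambda$, $\lambda\in\mathcal S$, are uniformly bounded on $[0,3\tau]$. For $\lambda_*=\sup\mathcal S$, continuous dependence gives $T_{\lambda_*}\geq3\tau$. Hence $\lambda_*<1$, and $\lambda_*\notin\mathcal S$ because $\mathcal S$ is open. It follows that $z=z_{\lambda_*}$ satisfies (\ref{b1}), (\ref{b2}) and
\begin{equation}\label{mass}
\int_{B_1}z(x,\tau)dx=h.
\end{equation}

{\bf Step 3.} We show that $z$ is negligible outside $B_{\rho/2}$. By radial monotonicity and (\ref{b1}), $z\leq Ch|x|^{-n}\leq C$ for $|x|\geq\rho/4$ and $t\leq\tau$. In this region $a_0\leq\Phi_b'(z)\leq C$, $g_b(z)\leq Cz$ and $z(\cdot,0)=0$. Put $\zeta(x)=1-\psi(2x/\rho)$ and
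$$
I_0=\sup_{t\leq\tau}\int_{B_1\setminus B_{\rho/4}}z^2dx\leq C,\qquad
I_k=\sup_{t\leq\tau}\int_{B_1}\zeta^{2k}z^2dx+\int_0^\tau\!\!\int_{B_1}\zeta^{2k}|\nabla z|^2dxdt\quad(k\geq1).
$$
Testing (\ref{rad}) first with $\zeta^{2k}z$ and then with $\zeta^{2k+2}\partial_t\Phi_b(z)$, we get
$$
I_k\leq C_k\tau\rho^{-2}I_{k-1}=C_k\rho^{2\nu/n}I_{k-1},\qquad\int_0^\tau\!\!\int_{B_1}\zeta^{2k+2}z_t^2dxdt\leq C_k\rho^{-2}I_k.
$$
Consequently, for every $j\in\mathbb N$,
\begin{equation}\label{tail}
\sup_{t\leq\tau}\int_{B_1\setminus B_{\rho/2}}z^2dx+\int_0^\tau\!\!\int_{B_1\setminus B_{\rho/2}}(|\nabla z|^2+z_t^2)dxdt\leq C_j\rho^j.
\end{equation}

{\bf Step 4.} Define $P$ for $t\leq\tau$ by
$$
\Phi_b(P(x,t))=\left\{\begin{array}{ll}
0,&t\leq-t_0,\\[1mm]
(1+t/t_0)^\sigma\,\Phi_b(z(x,0)),&-t_0\leq t\leq0,\\[1mm]
\psi(x/\rho)\,\Phi_b(z(x,t)),&0\leq t\leq\tau.
\end{array}\right.
$$
The pieces match, so $P$ belongs to $W^{2,1}_p$. Wherever $P$ vanishes identically, $\cN(b+P)=f(b)$ is bounded.

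On $B_r\times(-t_0,0)$ we have $0\leq P\leq M$. By (\ref{gb}), $\Phi_b'(P)\geq c\Phi_b(P)^{1-1/\sigma}$, and therefore
$$
|P_t|\leq\frac{C\Phi_b(P)^{1/\sigma}}{t_0+t}\leq\frac{CM}{t_0}=CM^m.
$$
Also $|\Delta\Phi_b(P)|\leq CM^\sigma r^{-2}\leq CM^m$ and $|f(b+P)|\leq CM^m$. So this region contributes at most $CM^{2m}t_0r^n=CM^{m+1}r^n\leq C\rho^{n+2}$ to both squared norms in (\ref{P1}).

On $B_{\rho/2}\times(0,\tau)$ we have $P=z$, and $\cN(b+P)=g_b(z)+f(b+z)$ is bounded. On $(B_\rho\setminus B_{\rho/2})\times(0,\tau)$, the identity $\Delta\Phi_b(z)=z_t-g_b(z)$ gives
$$
|\cN(b+P)|\leq C\big(1+|z_t|+\rho^{-1}|\nabla z|+\rho^{-2}z\big).
$$
By (\ref{tail}), these two regions contribute at most $C\rho^{n+2}$ to the first squared norm. Further, $0\leq P\leq z$ for $t\geq0$. Since $m>2$, (\ref{b1}) yields
$$
\int_0^\tau\!\!\int_{B_\rho}P^2dxdt\leq Ch\int_0^\tau t^{-\frac1{m-1}}dt\leq C\rho^{n+\theta}.
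$$
Finally, translate time so that $\tau$ becomes $0$, noting that $t_0+\tau<\rho^2$ for small $\rho$. Then (\ref{P1}) holds, and (\ref{P2}) follows from (\ref{b2}), (\ref{mass}) and (\ref{tail}). \endpf

\section{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}\label{s4}

Call $w$ a \emph{trajectory} on $(t_1,t_2)$ if $w\in W^{2,1}_p(\Omega\times(t_1,t_2))$, $w=0$ on $\Gamma\times(t_1,t_2)$, and $\cN(w)=0$ a.e.\ outside $\omega$. Starting from the final value of a trajectory, the Dirichlet problem for $\cN(y)=G\in L^p$ has a unique maximal strong solution, which continues as long as it is bounded. This standard fact follows by truncating $a$ and $f$, and applying the De Giorgi--Nash estimate to $y$ and the $L^p$-estimates to $\Phi(y)$; see \cite{LSU}.

First, we show that a jump of the temperature inside $\omega$ can be imitated at an arbitrarily small cost.

\begin{lemma}\label{jump}
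Let $0\leq t_-<t_*<T$. Suppose that $w$ is a trajectory on each of $(t_-,t_*)$ and $(t_*,T)$, with
$$
w(\cdot,t_*+)-w(\cdot,t_*-)=\phi\in C_0^\infty(\omega),
$$
and let $\cN(w)$ be computed on the two intervals separately. For every $\varepsilon>0$, there is a trajectory $y$ on $(t_-,T)$ that coincides with $w$ near $t=t_-$ and satisfies
$$
|y-w|_{L^2(\Omega\times(t_-,T))}+|\cN(y)-\cN(w)|_{L^2(\Omega\times(t_-,T))}+|y(\cdot,T)-w(\cdot,T)|_{C(\overline\Omega)}<\varepsilon.
$$
\end{lemma}

\noindent{\bf Proof.} Fix $\nu>0$ with
\begin{equation}\label{nu}
\nu\big(1+pm(n+2)/2\big)<1.
\end{equation}
We shall first fix a small $\kappa\in(0,1/4)$, and then let $\ell\to0$ with $\rho=\kappa\ell$. Let $D_j$ be those cubes of a grid of mesh $\ell$ that meet the support of $\phi$, and let $x_j$ be their centers. There are at most $C\ell^{-n}$ of them, and they lie in $\omega$ for small $\ell$. Put
$$
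b_j=w(x_j,t_*-),\qquad h_j=\int_{D_j}\phi\,dx.
$$
The proof has four steps.

\smallskip

{\bf Step 1.} We flatten $w$ near the points $(x_j,t_*)$. For $t\leq t_*$, choose smooth functions $0\leq\xi_j\leq1$, supported in $E_j=\{|x-x_j|<2\rho,\ t_*-2\rho^2<t\leq t_*\}$ and equal to $1$ on $(x_j,t_*)+\mathcal C_\rho$, such that $\rho|\nabla\xi_j|+\rho^2(|D^2\xi_j|+|\partial_t\xi_j|)\leq C$. The sets $E_j$ are disjoint. Define
$$
\widetilde w=w+\sum_j\xi_j(b_j-w),\qquad t_-<t<t_*.
$$
Since $p>n+2$, the function $w$ is Lipschitz continuous in $x$ and $\frac12$-H\"older continuous in $t$. Thus, on $E_j$,
$$
|w-b_j|\leq C\rho,\qquad|\widetilde w|+|\nabla\widetilde w|\leq C,\qquad|\cN(\widetilde w)|\leq C\big(\rho^{-1}+|w_t|+|D^2w|\big).
$$
The union of the $E_j$ has measure at most $C\kappa^n\rho^2$. Therefore
$$
\limsup_{\ell\to0}|\cN(\widetilde w)-\cN(w)|^2_{L^2(\Omega\times(t_-,t_*))}\leq C\kappa^n,
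$$
with $C$ independent of $\kappa$. Fix $\kappa$ so that $C\kappa^n<\varepsilon^2/4$. From now on, constants may depend on $\kappa$.

\smallskip

{\bf Step 2.} We place a pulse on each flat spot. Let $P_j$ be given by Proposition \ref{pulse} for $b_j$ and $h_j$, with $L=1+|w|_{L^\infty}+\kappa^{-n}|\phi|_{L^\infty}$, and extend it by zero. Set
$$
y(x,t)=\widetilde w(x,t)+\sum_jP_j(x-x_j,t-t_*),\qquad t_-<t\leq t_*.
$$
This is a trajectory, and it equals $b_j$ plus the translate of $P_j$ on $(x_j,t_*)+\mathcal C_\rho$. Summing (\ref{P1}) over $j$, we obtain
$$
|\cN(y)-\cN(\widetilde w)|^2_{L^2(\Omega\times(t_-,t_*))}\leq C\ell^2,\qquad|y-w|^2_{L^2(\Omega\times(t_-,t_*))}\leq C\ell^\theta.
$$

Put $Y_*=y(\cdot,t_*)-w(\cdot,t_*+)$. By (\ref{P2}), there is a constant $C_1$ such that $|y(\cdot,t_*)|+|Y_*|\leq K:=C_1\ell^{-\nu}$. Moreover, $Y_*$ is supported in the union of the $D_j$, and its mean value on each $D_j$ is $O(\ell)$. Applying the Poincar\'e inequality to a test function on each cube, we find that
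\begin{equation}\label{weak}
|Y_*|_{H^{-1}(\Omega)}\leq C\ell K.
\end{equation}

{\bf Step 3.} For $t>t_*$, continue $y$ as the maximal solution to $\cN(y)=\cN(w)$. We show that the pulses smooth out within the time $s=K^{-pm}$.

As long as $t\leq t_*+s$ and $|y|\leq2K$, Lemma \ref{lin}\,(1), with $d=a(y)$ and $G=\cN(w)-f(y)$, gives
$$
|y|\leq K+C(1+K^ms^{1/p})\leq K+C.
$$
Hence, for small $\ell$, the solution exists on $[t_*,t_*+s]$ and satisfies $|y|\leq2K$ there. The difference $Y=y-w$ solves
\begin{equation}\label{diff}
Y_t=\Delta\big(\Phi(y)-\Phi(w)\big)+VY=\dv\big(a(y)\nabla Y+{\bf B}Y\big)+VY,
\end{equation}
where
$$
{\bf B}=\frac{a(y)-a(w)}Y\nabla w,\qquad V=-\frac{f(y)-f(w)}Y,
$$
both being taken as zero where $Y=0$. These coefficients are bounded by $C$ where $|Y|\leq1$, and by $CK^m$ elsewhere. Test (\ref{diff}) with $(-\Delta)^{-1}Y$, where $\Delta$ is the Dirichlet Laplacian. This gives
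$$
\frac d{dt}|Y|^2_{H^{-1}(\Omega)}+a_0|Y|^2_{L^2(\Omega)}\leq CK^{2m}|Y|^2_{H^{-1}(\Omega)}.
$$
Since $sK^{2m}\leq1$, (\ref{weak}) implies that $|Y|_{L^2(\Omega\times(t_*,t_*+s))}\leq C\ell K$, which tends to zero. By Lemma \ref{lin}\,(2) and (\ref{nu}),
$$
\varepsilon_\ell:=|Y(\cdot,t_*+s)|_{L^\infty(\Omega)}\leq Cs^{-\frac{n+2}2}\ell K=C\ell K^{1+pm(n+2)/2}\to0.
$$

{\bf Step 4.} After time $t_*+s$, and as long as $|Y|\leq1$, the coefficients ${\bf B}$ and $V$ are bounded independently of $\ell$. The energy estimate for (\ref{diff}) then gives $|Y(\cdot,t)|_{L^2(\Omega)}\leq C\varepsilon_\ell$, and Lemma \ref{lin}\,(1) gives
$$
|Y|_{L^\infty}\leq\varepsilon_\ell+C|Y|_{L^p}\leq\varepsilon_\ell+C\varepsilon_\ell^{2/p}.
$$
Hence, for small $\ell$, the solution $y$ exists up to time $T$, and $Y\to0$ uniformly on $\overline\Omega\times[t_*+s,T]$. Together with Steps 1--3, this proves the lemma. \endpf

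\noindent{\bf Proof of Theorem \ref{th2}.} Let $\varepsilon>0$, and choose $q\in C_0^\infty(Q_\omega)$ with $|u-q-v|_{L^2(Q_\omega)}<\varepsilon$. We replace the part $q$ of the control by finitely many jumps. For $N\in\mathbb N$, put $t_i=iT/N$ and
$$
w(x,t)=y(x,t)+\int_t^{t_{i+1}}q(x,s)ds,\qquad t_i<t<t_{i+1},\quad i=0,\dots,N-1.
$$
Then $w$ is a trajectory on each $(t_i,t_{i+1})$, and its jumps at $t_1,\dots,t_{N-1}$ belong to $C_0^\infty(\omega)$. Moreover, $w(\cdot,T)=y(\cdot,T)$, and $w(\cdot,0)=y_0$ for large $N$. The added integral is $O(1/N)$ in $C^2(\overline\Omega)$, uniformly in $t$, and its time derivative is $-q$. Computing $\cN(w)$ piecewise, we can therefore fix $N$ so that
$$
|w-y|_{L^2(Q)}+|\cN(w)-\chi_\omega(u-q)|_{L^2(Q)}<\varepsilon.
$$

Now apply Lemma \ref{jump}, with tolerance $\varepsilon/N$, successively to $(t_-,t_*)=(t_{i-1},t_i)$ for $i=N-1,\dots,1$. Each application removes the last remaining jump, and leaves the earlier jumps and the initial value unchanged. We arrive at a trajectory $\widehat y$ on $(0,T)$ with initial value $y_0$. With $\widehat u=\cN(\widehat y)|_{Q_\omega}$, we have $(\widehat u,\widehat y)\in\cP$ and
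$$
|\widehat u-v|_{L^2(Q_\omega)}<3\varepsilon,\qquad|\widehat y-y|_{L^2(Q)}<2\varepsilon,\qquad|\widehat y(\cdot,T)-y(\cdot,T)|_{C(\overline\Omega)}<\varepsilon.
$$
Since $\varepsilon$ is arbitrary, the theorem follows. \endpf

\noindent{\bf Proof of Corollary \ref{cor}.} (1) The first assertion follows from Theorem \ref{th2} with $v=0$. For the second, take $v=(1-s)u$ with small $s>0$, and note that $J((1-s)u,y)<J(u,y)$.

(2) The target $y_d$ is itself an admissible state, with control $\cN(y_d)$. By (1), the infimum is zero. A pair with zero cost would have $u=0$ and $y=y_d$, which is impossible because $u=0$ and $y_0=0$ force $y=0$. Every minimizing sequence converges to $(0,y_d)$ in $L^2(Q_\omega)\times L^2(Q)$.

By linearity, $(\overline v,\overline w)=\varepsilon(v_1,w_1)$, where $(v_1,w_1)$ is the LQ optimal pair for the target $\varphi$. For small $s>0$, the pair $s(\varphi_t-\Delta\varphi,\varphi)$ has a lower cost than $(0,0)$, so $v_1\neq0$. Also $w_1\neq\varphi$, since otherwise the adjoint state, and hence $v_1$, would vanish. Take $c_1=|v_1|_{L^2(Q_\omega)}$ and $c_2=|w_1-\varphi|_{L^2(Q)}$. \endpf

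\section{Proof of Theorem \ref{th3}}\label{s5}

\noindent{\bf Proof of Theorem \ref{th3}.} We keep the notation $Y$, $U$, $\gamma$, $R$ and $\mathcal R$ of Section \ref{s2}. Now $R^{ij}=0$ and $\delta\leq C\delta_\infty$. By (\ref{adj}), (\ref{second}) and the maximum principle,
\begin{equation}\label{etaT}
|\eta(x,t)|\leq C\delta_\infty(T-t).
\end{equation}
The function $\overline y_t$ is the weak solution to the Dirichlet problem for the heat equation with source $\beta^{-1}\chi_\omega\eta_t-f'(\overline y)\overline y_t$ and initial value $\Delta y_0-f(y_0)+\beta^{-1}\chi_\omega\eta(\cdot,0)$. These are $O(\delta_\infty)$ in $L^p(Q)$ and $L^\infty(\Omega)$, respectively. Hence $|\overline y_t|\leq C\delta_\infty$ by Lemma \ref{lin}\,(1).

Put $F(b,s)=\int_0^s(f(b)-f(b+r))dr$. Considering bounded and large $|s|$ separately, we have for $|b|\leq1$,
$$
|F_b(b,s)|\leq C(s^2+|s|^{m+1}),\qquad sF_s(b,s)-2F(b,s)\geq c|s|^{m+1}-Cs^2.
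$$
Note that $R=-F_b(\overline y,Y)$ and $Y_t-\Delta Y=F_s(\overline y,Y)+\chi_\omega U$. Define
$$
E(t)=\int_\Omega\Big(\frac12|\nabla Y|^2-F(\overline y,Y)\Big)dx,\qquad H(t)=\int_\Omega\big(Y^2+|Y|^{m+1}\big)dx.
$$
Then $E(0)=0$. As in Levine's blow-up argument \cite{Lev}, we test the equation with $Y_t$ and with $Y$. This gives
$$
E'\leq\frac14\int_\omega U^2dx+C\delta_\infty H,\qquad
cH\leq\frac12\frac d{dt}\int_\Omega Y^2dx+2E+C\int_\Omega Y^2dx+\int_\omega U^2dx.
$$
Multiply the second inequality by $T-t$ and integrate over $(0,T)$. Since $2\int_0^T(T-t)E\,dt=\int_0^T(T-t)^2E'dt$, we get
$$
\int_0^T(T-t)H\,dt\leq C\big(|Y|^2_{L^2(Q)}+\gamma^2\big)+C\delta_\infty\int_0^T(T-t)H\,dt.
$$
The last term is absorbed when $\delta_\infty$ is small. The weight $T-t$ is the one in (\ref{etaT}), and so
$$
|\mathcal R|\leq C\delta_\infty\int_0^T(T-t)H\,dt\leq C\delta_\infty\big(|Y|^2_{L^2(Q)}+\gamma^2\big).
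$$
Now (\ref{growth}) follows from (\ref{expand}). \endpf

\section{Appendix}

We first construct the candidate pair, and then recall the linear estimates used above.

\medskip

\noindent{\bf Proof of Proposition \ref{prop}.} Consider the linear system
$$
y_t-\Delta y-\beta^{-1}\chi_\omega\eta=F_1,\qquad\eta_t+\Delta\eta-\alpha y=F_2-\alpha y_d,
$$
with $y=\eta=0$ on $\Sigma$, $y(\cdot,0)=y_0$ and $\eta(\cdot,T)=0$. If all its data vanish, then testing the equations with $\eta$ and $y$ gives $\alpha|y|^2_{L^2(Q)}+\beta^{-1}|\eta|^2_{L^2(Q_\omega)}=0$, and hence $y=\eta=0$. The coupling is a compact perturbation of two heat equations. By the Fredholm alternative, the system is uniquely solvable in $W^{2,1}_p(Q)^2$, and the solution is bounded by $C(\delta+|F_1|_{L^p(Q)}+|F_2|_{L^p(Q)})$. For $F_1=F_2=0$ it is the optimality system of the LQ problem.

The system to be solved corresponds to
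$$
F_1=\dv\big((\cA(y)-I)\nabla y\big)-f(y),\qquad F_2=\sum_{i,j}\big(a^{ij}(0)-a^{ij}(y)\big)\eta_{x_ix_j}+f'(y)\eta.
$$
By {\bf (H)} and the embedding $W^{2,1}_p(Q)\subset C^{1,0}(\overline Q)$, the map $(y,\eta)\mapsto(F_1,F_2)\in L^p(Q)^2$ vanishes at zero and has Lipschitz constant $Cr$ on the ball of radius $r\leq1$ in $W^{2,1}_p(Q)^2$. For small $\delta$, the contraction principle gives a solution $(\overline y,\eta)$ of norm at most $C\delta$. For this solution, $F_1$ and $F_2$ are $O(\delta^2)$ in $L^p(Q)$. Subtracting the LQ optimality system, we obtain (\ref{second}). \endpf

The next estimates are classical (see \cite[Chapter III]{LSU}). We indicate their proofs, because it is essential in Sections \ref{s3} and \ref{s4} that the constants do not depend on an upper bound for the diffusion coefficient.

\begin{lemma}\label{lin}
Let $D$ be $\Omega$ or $B_1$, let $0<\tau\leq T$, and put $D_\tau=D\times(0,\tau)$. Let $d\in L^\infty(D_\tau)$ with $d\geq a_0$, and let $Y\in C([0,\tau];L^2(D))\cap L^2(0,\tau;H^1(D))$ be a weak solution to
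$$
Y_t-\dv(d\nabla Y+{\bf F})=G\quad\mbox{in }D_\tau.
$$
$(1)$ Under the homogeneous Dirichlet condition,
$$
|Y|_{L^\infty(D_\tau)}\leq|Y(\cdot,0)|_{L^\infty(D)}+C\big(|{\bf F}|_{L^p(D_\tau)}+|G|_{L^p(D_\tau)}\big).
$$
$(2)$ Suppose that $Y$ is bounded and continuous, ${\bf F}={\bf B}Y$ and $G=VY$, where $\tau(|{\bf B}|^2+|V|)\leq\Lambda$. Under the homogeneous Dirichlet or conormal condition,
$$
|Y(\cdot,\tau)|_{L^\infty(D)}\leq C\tau^{-\frac{n+2}2}|Y|_{L^1(D_\tau)}.
$$
Here $C$ depends only on $n$, $p$, $D$, $T$, $a_0$ and, in $(2)$, on $\Lambda$.
\end{lemma}

\noindent{\bf Proof.} (1) For $k\geq|Y(\cdot,0)|_{L^\infty(D)}$, test with $(Y-k)_+$. With $q=2(n+2)/n$, the parabolic Sobolev inequality gives
$$
|(Y-k)_+|_{L^q(D_\tau)}\leq C\big(|{\bf F}|_{L^p(D_\tau)}+|G|_{L^p(D_\tau)}\big)\,\mathrm{meas}\{Y>k\}^{\frac12-\frac1p}.
$$
Since $q(\frac12-\frac1p)>1$, Stampacchia's lemma yields the upper bound. The same argument applies to $-Y$.

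(2) For $k\geq2$, testing with $|Y|^{k-2}Y$ gives
$$
\frac d{dt}\int_D|Y|^kdx+a_0\int_D\big|\nabla|Y|^{k/2}\big|^2dx\leq\frac{Ck^2}\tau\int_D|Y|^kdx.
$$
Moser's iteration, with cut-off functions in time only, then yields
$$
|Y|_{L^\infty(D\times(s',\tau))}\leq C(s'-s)^{-\frac{n+2}4}|Y|_{L^2(D\times(s,\tau))},\qquad0\leq s<s'<\tau.
$$
The usual iteration based on $|Y|_{L^2}^2\leq|Y|_{L^\infty}|Y|_{L^1}$ replaces $L^2$ by $L^1$ and doubles the exponent. No cut-off in $x$ is used in either part, so only the bound $d\geq a_0$ enters. \endpf

\end{document}
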